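# Convergence and Global Optimality in Generalized Bradley-Terry Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the generalized Bradley-Terry model, a team's skill is the sum of its members' skills. Huang, Weng, and Lin (2006) fit this model by a multiplicative algorithm. Under an assumption that requires every individual to win a game alone, they showed that its limit points are stationary. They obtained global optimality for two kinds of schedules and left the general case open. This paper strengthens both results. With no connectivity assumption, any limit point at which the likelihood is defined is stationary and is the limit of the whole sequence. We then give a necessary and sufficient condition on the sets of participants for global optimality to hold for all teams and outcomes. For every schedule, stationary points are globally optimal if the data fit the model exactly, and with a small barrier term the guarantee survives noise. The admissible noise must depend on the schedule: the general problem is NP-hard even for data within any fixed distance of the model.

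**Keywords:** Bradley-Terry model, Team comparisons, Multiplicative updates, Global optimality, Error correcting output codes

## 1. Introduction

Huang et al. (2006) extended the Bradley-Terry model from pairs of individuals to pairs of teams. There are $k$ individuals with skills $p_1,\ldots,p_k$, and we write $p(S)=\sum_{j\in S}p_j$. Game $i$ is played between disjoint nonempty teams $I_i^+$ and $I_i^-$ with union $I_i$, and

$$P(I_i^+\text{ beats }I_i^-)=\mu_i\equiv\frac{p(I_i^+)}{q_i},\qquad q_i\equiv p(I_i).$$

If the two teams win $r_i\ge0$ and $r_i'\ge 0$ times, the skills are estimated by minimizing

$$l(\mathbf p)=-\sum_{i=1}^m\big(r_i\log\mu_i+r_i'\log(1-\mu_i)\big)\tag{1}$$

over the probability simplex $\Delta$. With real counts, the same problem gives multi-class probability estimates under error correcting output codes.

The main theorem of Huang et al. (2006, Theorem 3) says that limit points of their algorithm are stationary. It does not show that the iterates converge. Its assumption also excludes doubles tournaments and "dense" codes unless a barrier term is added. Their Theorem 4 gives global optimality if all $|I_i|=2$ or all $|I_i|=k$. Motivated by "sparse" codes, which belong to neither case, they expressed the hope that global optimality holds in general.

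When every winning team is a single individual, (1) is convex in $\log\mathbf p$ and is well understood (Ford, 1957; Hunter, 2004). For larger teams, later work has mostly changed the model or the algorithm. Huang et al. (2008) use a different model that leads to convex problems. Dong and Yin (2018) and Zhang and Yin (2019) develop other fixed-point schemes for incomplete multinomial likelihoods. Coyette et al. (2026) propose a faster update for (1) and leave its convergence open. We know of no earlier answer to the question of global optimality.

Convergence to boundary points has recently been proved for a related method, entropic mirror descent. Chen and So (2026) treat relatively smooth subanalytic objectives, and Salek and Hayashi (2026) treat a wiretap objective. These theorems do not cover our setting, where the update is different and cyclic, and (1) may have no continuous extension to $\Delta$. Section 3 does borrow two ideas found in Salek and Hayashi (2026): applying the Łojasiewicz inequality to $\sqrt{\mathbf p}$, and reading the sign of the limiting gradient from the multiplicative update. The underlying finite-length argument is that of Absil et al. (2005) and Attouch et al. (2013).

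Section 2 fixes notation, and Section 3 proves convergence. Section 4 determines when global optimality holds for arbitrary outcomes. Section 5 treats arbitrary schedules with data near the model, and Section 6 concludes. Proofs are collected in the appendices.

## 2. The Model and the Algorithm

Throughout, every individual belongs to some $I_i$ and $n_i\equiv r_i+r_i'>0$. The observed frequency is $\bar r_i\equiv r_i/n_i$. Different games may split the same set of individuals in different ways.

A *result* is a triple $(A_e,B_e,w_e)$ equal to $(I_i^+,I_i,r_i)$ or $(I_i^-,I_i,r_i')$, with $w_e>0$. Thus $A_e$ is a winning team, and

$$l(\mathbf p)=\sum_e w_e\log\frac{p(B_e)}{p(A_e)}\qquad\text{on}\qquad\mathcal D\equiv\{\mathbf p\in\Delta: p(A_e)>0\ \forall e\}.$$

Outside $\mathcal D$, some term is infinite or undefined. The partial derivatives are $\partial_sl=D_s-N_s$, where

$$N_s\equiv\sum_{e:s\in A_e}\frac{w_e}{p(A_e)},\qquad D_s\equiv\sum_{e:s\in B_e}\frac{w_e}{p(B_e)}.$$

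Scale invariance gives $\nabla l(\mathbf p)^T\mathbf p=0$. Hence $\mathbf p\in\mathcal D$ is a stationary (Karush-Kuhn-Tucker) point if and only if $\nabla l(\mathbf p)\ge\mathbf 0$, and then $p_s\partial_sl(\mathbf p)=0$ for all $s$.

We study Algorithm 2 of Huang et al. (2006). Its stopping test is omitted, since the sequence is constant once the test is met.

**Algorithm 1**

1. Choose a positive $\mathbf p^0\in\Delta$.
2. For $t=0,1,\ldots$, let $s=(t\bmod k)+1$. Multiply $p_s^t$ by $\rho_t\equiv N_s(\mathbf p^t)/D_s(\mathbf p^t)$, and normalize to obtain $\mathbf p^{t+1}$.

Members of winning teams keep positive skills, so the iterates stay in $\mathcal D$. We need a quantitative form of the descent property of Huang et al. (2006, Theorem 1).

**Lemma 1** *Let $w=\min_ew_e$ and $d_t=\sqrt{p_s^t}\,|\sqrt{\rho_t}-1|$, where $s$ is the index updated at time $t$. Then $l(\mathbf p^t)-l(\mathbf p^{t+1})\ge w\,d_t^2$.*

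Appendix A gives the proof.

## 3. Convergence of Algorithm 1

The earlier analysis rests on the following condition.

**Assumption 1** (Huang et al., 2006) *For all $s\ne j$ there are results $e_0,\ldots,e_h$ with $A_{e_0}=\{s\}$, $A_{e_a}\subset B_{e_{a-1}}$ for $1\le a\le h$, and $j\in B_{e_h}\setminus A_{e_h}$. The winners in this chain are all of the form $I_i^+$ or all of the form $I_i^-$.*

It keeps every skill away from zero. The next theorem allows skills to vanish.

**Theorem 2** *For any data and any positive initial point, exactly one of the following holds.*

1. *The sequence $\mathbf p^t$ converges to a stationary point $\bar{\mathbf p}\in\mathcal D$. Moreover, $\sum_t\|\mathbf p^{t+1}-\mathbf p^t\|<\infty$, and for some $\gamma>0$,*
$$\|\mathbf p^t-\bar{\mathbf p}\|=O(t^{-\gamma}),\qquad l(\mathbf p^t)-l(\bar{\mathbf p})=O(t^{-1-2\gamma}).$$
2. *$\min_ip^t(I_i)\to0$, so the likelihood is undefined at every limit point.*

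The second case does occur. If the only results are that 1 beats 2 and 2 beats 3, then $\partial_1l<0$ on $\mathcal D$ and no stationary point exists.

A simple condition excludes this case. Call a set $T$ of individuals *closed* if $A_e\subset T$ implies $B_e\subset T$.

**Assumption 2** *No closed proper subset of $\{1,\ldots,k\}$ contains one of the sets $I_i$.*

This can be checked in polynomial time by computing the smallest closed superset of each $I_i$. It is weaker than Assumption 1, which rules out all nonempty closed proper sets. It does not require anyone to play alone, and it holds automatically when all $|I_i|=k$.

**Lemma 3** *Assumption 2 holds if and only if every level set $\{\mathbf p\in\mathcal D:l(\mathbf p)\le a\}$ is compact. In that case a global minimum exists and the first case of Theorem 2 holds.*

Theorem 2 and Lemma 3 are proved in Appendix B.

## 4. Global Optimality for Arbitrary Outcomes

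Both conditions in Theorem 4 of Huang et al. (2006) concern only the family $H=\{I_1,\ldots,I_m\}$. They place no restriction on how these sets are split into teams. We now find all families for which such a guarantee is possible.

A *path* is a sequence $v_0,E_1,v_1,\ldots,E_h,v_h$, $h\ge1$, of distinct individuals and distinct members of $H$, with $v_{j-1},v_j\in E_j$. We identify a path with its reverse. The family $H$ is *connected* if any two individuals are joined by a path; either assumption above implies this. An *ear* of $E\in H$ is a path that does not use $E$ and has both ends in $E$.

We call $H$ *admissible* if every $E\in H$ with $|E|\ge3$ satisfies one of the following:

- $E$ has no ear;
- $|E|=3$, and its only ear consists of a single pair contained in $E$.

Thus admissible families are built from three kinds of pieces: families of pairs, single sets of any size, and a triple with one of its pairs. The pieces are joined in a tree-like way at single individuals.

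**Theorem 4** *Let $H$ be a connected family of sets, each of size at least two.*

1. *Suppose $H$ is admissible. For any data with family $H$ satisfying Assumption 2, every stationary point is a global minimum, and Algorithm 1 converges to one from every positive initial point. Under Assumption 1 the minimum is unique.*
2. *Suppose $H$ is not admissible. Then there are data with family $H$ and integer counts that satisfy Assumption 1 and have a non-global local minimum. From a nonempty open set of initial points, Algorithm 1 converges to a point that is not globally optimal.*

Appendices C and D prove the two parts. The first contains both earlier cases. The second answers the general question in the negative, already for $H=\{\{1,2,3\},\{1,2\},\{1,3\}\}$.

## 5. Global Optimality for Arbitrary Schedules

The examples behind Theorem 4 use outcomes that conflict with the model. When the model describes the data well, no condition on $H$ is needed.

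### 5.1 Data That Fit the Model

Fix numbers $\mu_i^*$, and let $\mathbf u\in R^k$ satisfy $u(I_i^+)=\mu_i^*u(I_i)$ for all $i$. Game $i$ contributes

$$n_i\frac{u(I_i)}{q_i}\Big(1-\frac{\bar r_i\mu_i^*}{\mu_i}-\frac{(1-\bar r_i)(1-\mu_i^*)}{1-\mu_i}\Big)$$

to $\nabla l(\mathbf p)^T\mathbf u$. Putting the bracket over a common denominator gives

$$\nabla l(\mathbf p)^T\mathbf u=-\sum_{i=1}^mn_i\frac{u(I_i)}{q_i}\chi_i,\qquad\chi_i\equiv\frac{(\mu_i-\bar r_i)(\mu_i-\mu_i^*)}{\mu_i(1-\mu_i)}.\tag{2}$$

Suppose some $\mathbf p^*\in\Delta$ with all $p^*(I_i)>0$ has winning probabilities $\mu_i^*=\bar r_i$. Take $\mathbf u=\mathbf p^*$. A game with $\mu_i\in\{0,1\}$ has $\bar r_i=\mu_i$, because $\mathbf p\in\mathcal D$, and it contributes zero. Every other game has $\chi_i\ge0$, with equality only if $\mu_i=\bar r_i$. At a stationary point the left side of (2) is nonnegative. This proves the following theorem.

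**Theorem 5** *If some skill vector reproduces all frequencies $\bar r_i$, then every stationary point reproduces them and is a global minimum. Under Assumption 2, Algorithm 1 converges to such a point from every positive initial point.*

### 5.2 Data Near the Model

Huang et al. (2006) suggest adding a barrier term:

$$l_\lambda(\mathbf p)\equiv l(\mathbf p)-\lambda\sum_{s=1}^k\log\frac{p_s}{\sum_jp_j}.$$

For $\lambda>0$ this is an instance of (1) satisfying Assumption 1, in which each individual beats all the others $\lambda$ additional times.

**Theorem 6** *Fix any teams, any $n_i>0$, and a positive $\mathbf p^*\in\Delta$ with winning probabilities $\mu_i^*$. There are $c,C>0$, depending only on these, with the following property. Let $\epsilon=\max_i|\bar r_i-\mu_i^*|$, and suppose that either*

1. *$0<\lambda\le c$ and $\epsilon^2\le c\lambda$; or*
2. *$\lambda=0$, $\epsilon\le c$, Assumption 2 holds, and $\mathbf p^*$ is the only point of $\Delta$ with winning probabilities $\mu_i^*$.*

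*Then $l_\lambda$ has exactly one stationary point. It is the global minimum, it satisfies $\max_i|\mu_i-\mu_i^*|\le C(\epsilon+\lambda)$, and Algorithm 1 applied to $l_\lambda$ converges to it from every positive initial point.*

Appendix E gives the proof. The first case needs neither connectivity nor identifiability. It therefore covers every coding matrix, including sparse codes with far fewer games than classes.

**Corollary 7** *Let the $n_i$ be positive integers. Suppose game $i$ is played $Nn_i$ times, with independent outcomes drawn from the model at $\mathbf p^*$, and use a barrier of weight $\Lambda\in(0,cN]$. With probability at least $1-2me^{-2c\Lambda}$, Algorithm 1 converges to the unique global minimum from every positive initial point.*

Indeed, dividing the objective by $N$ gives $\lambda=\Lambda/N$. The inequality of Hoeffding (1963) bounds $P(|\bar r_i-\mu_i^*|>a)$ by $2e^{-2Nn_ia^2}$, and we take $a^2=c\lambda$. In the setting of the second case, the same argument gives probability at least $1-2me^{-2c^2N}$ without a barrier.

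### 5.3 Hardness of the General Problem

The constant $c$ depends on the schedule. The next theorem shows that no fixed noise level makes all schedules tractable, unless P = NP.

**Theorem 8** *Fix $\epsilon>0$. It is NP-hard to approximate $\min l$ within additive error one. This holds even if all $|I_i|\le3$, the counts are polynomially bounded integers, Assumption 1 holds, and a known positive skill vector reproduces every $\bar r_i$ within $\epsilon$.*

The reduction is given in Appendix F.

## 6. Discussion and Conclusions

The algorithm of Huang et al. (2006) converges to a stationary point whenever it has a limit point in the domain of the likelihood. Under the weak connectivity of Assumption 2, global optimality for all teams and outcomes holds exactly for admissible families. For other schedules it holds when the data fit the model, and a small barrier extends it to nearby data.

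Three questions remain. We do not describe the iterates in the second case of Theorem 2. Theorem 4 classifies families of sets, so particular splits of a non-admissible family may still be free of spurious minima for all outcomes. Finally, we have not estimated how the constant $c$ of Theorem 6 scales with $k$ for random schedules.

## Appendix A. Proof of Lemma 1

Normalization does not change $l$, so consider multiplying $p_s$ by $\rho=N_s/D_s$. If $s\in B_e$, then $\log p(B_e)$ increases by at most $(\rho-1)p_s/p(B_e)$. If $s\in A_e$, then $\rho>0$, and by concavity $\log p(A_e)$ increases by at least $(p_s/p(A_e))\log\rho$. With $0\log0=0$, the decrease of $l$ is therefore at least

$$p_sD_s(\rho\log\rho-\rho+1)\ge p_sD_s(\sqrt\rho-1)^2.$$

Here we used $\log\rho\ge2(1-1/\sqrt\rho)$. Finally, $D_s\ge w$ on $\mathcal D$.

## Appendix B. Proofs of Theorem 2 and Lemma 3

Put $\mathbf x^t=\sqrt{\mathbf p^t}$ and $f(\mathbf x)=l(x_1^2,\ldots,x_k^2)$. An update moves the unit vector $\mathbf x^t$ by $d_t$ and then rescales it to unit length. For the updated index $s$ we thus have

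$$\|\mathbf x^{t+1}-\mathbf x^t\|\le2d_t,\qquad|\partial_sf(\mathbf x^t)|=2D_s(\mathbf p^t)(1+\sqrt{\rho_t})\,d_t.\tag{3}$$

If $\bar{\mathbf p}\in\mathcal D$, then $f$ is real analytic near $\bar{\mathbf x}=\sqrt{\bar{\mathbf p}}$. The inequality of Łojasiewicz (1963) for analytic functions gives $\theta\in(1/2,1)$ and $C$ such that, near $\bar{\mathbf x}$,

$$|f(\mathbf x)-f(\bar{\mathbf x})|^\theta\le C\|\nabla f(\mathbf x)\|.\tag{4}$$

Below, $C$ denotes constants that do not depend on $t$.

**Lemma 9** *Let $\bar{\mathbf p}\in\mathcal D$ satisfy $\bar p_s\partial_sl(\bar{\mathbf p})=0$ for all $s$. Every sufficiently small closed ball $K$ centered at $\bar{\mathbf x}$ contains a neighborhood $O$ of $\bar{\mathbf x}$ with the following property. Suppose $\mathbf x^{t_0}\in O$, and $l(\mathbf p^t)\ge l(\bar{\mathbf p})$ whenever $\mathbf x^t\in K$. Then the iterates after $t_0$ stay in $K$ and have finite total length. For some $\gamma>0$, they approach their limit at rate $O(t^{-\gamma})$, and $l(\mathbf p^t)-l(\bar{\mathbf p})=O(t^{-1-2\gamma})$.*

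**Proof** Choose $K$ so that on it (4) holds, $\nabla f$ is Lipschitz, and all $N_s$, $D_s$, $1/D_s$ are bounded. Each of the $k$ update maps is continuous and fixes $\bar{\mathbf x}$. Hence there is $a>0$ such that $\|\mathbf x^t-\bar{\mathbf x}\|\le a$ implies $\mathbf x^t,\ldots,\mathbf x^{t+k}\in K$.

For such a $t$, put $E_t=l(\mathbf p^t)-l(\bar{\mathbf p})$ and $\delta_t=(\sum_{j=0}^{k-1}d_{t+j}^2)^{1/2}$. Every index is updated once in these $k$ steps. So (3) and the Lipschitz property give $\|\nabla f(\mathbf x^t)\|\le C\delta_t$. By (4) and Lemma 1,

$$E_t^\theta\le C\delta_t,\qquad E_t-E_{t+k}\ge w\delta_t^2,\qquad E_{t+k}\ge0.\tag{5}$$

If $E_t>0$, concavity gives $E_t^{1-\theta}-E_{t+k}^{1-\theta}\ge(1-\theta)E_t^{-\theta}w\delta_t^2\ge\delta_t/C$. Therefore, for a constant $C_1$,

$$\sum_{j=0}^{k-1}\|\mathbf x^{t+j+1}-\mathbf x^{t+j}\|\le C_1\big(E_t^{1-\theta}-E_{t+k}^{1-\theta}\big).\tag{6}$$

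If $E_t=0$, both sides of (6) vanish.

Choose $O$ so that $\|\mathbf x-\bar{\mathbf x}\|+C_1|f(\mathbf x)-f(\bar{\mathbf x})|^{1-\theta}\le a$ on $O$. By induction and telescoping of (6), every $\mathbf x^{t_0+jk}$ is within $a$ of $\bar{\mathbf x}$. Thus all later iterates lie in $K$, and the length remaining after time $t=t_0+jk$ is at most $C_1E_t^{1-\theta}$.

If some such $E_t$ is zero, the sequence is eventually constant. Otherwise, convexity and (5) give

$$E_{t+k}^{1-2\theta}-E_t^{1-2\theta}\ge(2\theta-1)E_t^{-2\theta}(E_t-E_{t+k})\ge1/C.$$

Hence $E_t=O(t^{-1/(2\theta-1)})$, and both rates hold with $\gamma=(1-\theta)/(2\theta-1)$. ∎

**Proof of Theorem 2** Every term of $l$ is nonnegative, so

$$l(\mathbf p)\le a\quad\Longrightarrow\quad p(A_e)\ge\exp(-a/w)\,p(B_e)\ \ \forall e.\tag{7}$$

If the second case fails, a subsequence converges to a point $\bar{\mathbf p}$ with all $\bar p(I_i)>0$. By (7), $\bar{\mathbf p}\in\mathcal D$, so $l(\mathbf p^t)$ decreases to $l(\bar{\mathbf p})$. Lemma 1 gives $d_t\to0$. By (3), the $k$ iterates following each term of the subsequence also tend to $\bar{\mathbf p}$, and $\nabla f(\bar{\mathbf x})=\mathbf 0$. Lemma 9 now applies, and the limit of the whole sequence must be $\bar{\mathbf p}$. The length and rate bounds pass from $\mathbf x^t$ to $\mathbf p^t$ because squaring is Lipschitz on $[0,1]$.

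Suppose $\partial_sl(\bar{\mathbf p})<0$. Then $N_s(\bar{\mathbf p})>D_s(\bar{\mathbf p})>0$, so $s$ is on a winning team and $p_s^t>0$ for all $t$. The normalizing factors tend to one, so

$$p_s^{t+k}/p_s^t\to N_s(\bar{\mathbf p})/D_s(\bar{\mathbf p})>1.$$

This contradicts $p_s^t\le1$. Hence $\bar{\mathbf p}$ is stationary. ∎

**Proof of Lemma 3** Let $\bar{\mathbf p}$ be a limit of points in a level set. By (7), the proper set $\{s:\bar p_s=0\}$ is closed. Under Assumption 2 it contains no $I_i$, and hence no $A_e$. So $\bar{\mathbf p}\in\mathcal D$, and the level set is compact.

Conversely, let a closed proper set $T$ contain some $I_i$. Give skill $\tau\le1$ to members of $T$ and skill one to the others, and normalize. Every ratio $p(B_e)/p(A_e)$ is at most $k$, so $l$ stays bounded. As $\tau\to0$, these points converge to a point outside $\mathcal D$. ∎

## Appendix C. Proof of Theorem 4, Part 1

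By Lemma 3, the convergence claim follows once stationary points are shown to be global minima. We prove uniqueness under the following consequence of Assumption 1:

(U) No nonempty proper set is closed.

Under (U), every singleton is a winning team, so all points of $\mathcal D$ are positive.

Let $\mathbf p$ be stationary. By continuity it suffices to compare $\mathbf p$ with positive points $\tilde{\mathbf p}\in\Delta$. We first treat the three basic pieces, for which Assumption 2 is not needed. The first two use the known convexity arguments (Hunter, 2004; Huang et al., 2006).

*A single set.* Here $l=-\sum_ew_e\log p(A_e)$ on $\Delta$. This function is convex, and strictly convex under (U).

*A connected family of pairs.* An individual with $p_s=0$ never wins. The terms involving such individuals are nonnegative and vanish at $\mathbf p$, as do their derivatives in the positive coordinates of $\mathbf p$. The sum of the other terms is convex in the logarithms of those coordinates and has zero gradient at $\mathbf p$. So $\mathbf p$ minimizes both sums. Each term is strictly convex in the log-ratio of its two skills, so under (U) connectivity gives uniqueness.

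*A triple with one pair.* Let the sets be $\{1,2,3\}$ and $\{1,2\}$, and put $u=p_1+p_2>0$. On $\Delta$ we have $l=f_1(p_1)+f_2(p_2)+g(u)$, where

$$f_j(x)=-\alpha_j\log x-\beta_j\log(1-x),\qquad g(u)=\beta\log u-\alpha_3\log(1-u).$$

Here $\alpha_j,\beta_j\ge0$, while $\beta$ may have either sign. Each $f_j$ is convex both in $x$ and in $\log x$, and $g$ is convex in $\log u$. Stationarity gives a number $\nu$ such that

- $f_j'(p_j)\ge\nu$, with equality if $p_j>0$;
- $\nu+g'(u)\le0$, with equality if $u<1$.

With $\tilde u=\tilde p_1+\tilde p_2$, we claim that

$$\sum_{j=1}^2\big(f_j(\tilde p_j)-f_j(p_j)\big)\ge\nu u\log(\tilde u/u).\tag{8}$$

If $\nu\ge0$, convexity in $x$ bounds the left side below by $\nu(\tilde u-u)$, which implies (8). Now let $\nu<0$. If $p_j=0$, then $\alpha_j=0$, so $f_j$ is nondecreasing and its term is nonnegative. If $p_j>0$, convexity in $\log x$ bounds its term below by $\nu p_j\log(\tilde p_j/p_j)$. Jensen's inequality gives

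$$\sum_{j\le2:\,p_j>0}p_j\log(\tilde p_j/p_j)\le u\log(\tilde u/u),$$

and multiplication by $\nu$ proves (8).

Adding the tangent bound for $g$ in $\log u$, we obtain

$$l(\tilde{\mathbf p})-l(\mathbf p)\ge(\nu+g'(u))\,u\log(\tilde u/u)\ge0.$$

Under (U), all $\alpha_j$ are positive. Equality then forces $\tilde u=u$ by strict convexity of $g$ in $\log u$, and next $\tilde{\mathbf p}=\mathbf p$ by strict convexity of $f_1$ and $f_2$.

*The general case.* We use induction on $|H|$. If $H$ is not a basic piece, choose $E\in H$ with $|E|\ge3$. Let $P$ consist of $E$ and the pair it contains, if there is one. For $j\in E$, let $V_j$ consist of $j$ and the individuals reachable from $j$ in $H\setminus P$. The sets $V_j$ are disjoint by admissibility, and they cover all individuals by connectivity.

Let $H_j$ be the members of $H\setminus P$ inside $V_j$. Each nonempty $H_j$ is connected and admissible. Grouping the games accordingly gives $l=l_P+\sum_jl_j$.

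Suppose $T\subset V_j$ is closed for the results on $H_j$. If $j\notin T$, then $T$ is closed for the full data. If $j\in T$, the union of $T$ with the complement of $V_j$ is closed. Thus Assumption 2 and (U) each pass to $H_j$. Property (U) also passes to $P$, because a set $T\subset E$ closed for $P$ gives the closed set $\bigcup_{j\in T}V_j$.

Let $H_j$ be nonempty. By Assumption 2, $V_j$ is not closed. This is possible only if $\{j\}$ is a winning team, so $p_j>0$. For $s\in V_j\setminus\{j\}$ we have $\partial_sl_j=\partial_sl\ge0$ and $p_s\partial_sl_j=0$. Scale invariance of $l_j$ then gives $\partial_jl_j=0$.

Hence the restrictions of $\mathbf p$, after normalization, are stationary for each $l_j$ and for $l_P$. By induction and the basic cases, $\mathbf p$ minimizes every summand, and so it minimizes $l$. Under (U), two minima are positive and proportional on $E$ and on each $V_j$, so they coincide.

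## Appendix D. Proof of Theorem 4, Part 2

We find a small configuration in $H$, give it a spurious minimum along a segment, and then extend the data to all of $H$.

**Step 1: five configurations.** We select some members of $H$ and a set $W$ of individuals so that their intersections with $W$ form a row of Table 1. In the table, $123$ stands for $\{1,2,3\}$.

Suppose two members share at least two individuals and the larger, $E$, has size at least four. Choose four elements of $E$, including two shared ones and one not in the other member. This gives row 1 or row 2. Two triples sharing two individuals give row 3. A triple containing two pairs of $H$ gives row 4.

Suppose none of these occurs, and let $E$ violate admissibility. At most one other member of $H$ meets $E$ in two or more individuals. If there is one, it is a pair and $E$ is a triple. The set $E$ has an ear avoiding this pair: if a longer ear uses the pair, keep a nonempty part before or after it.

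Take a shortest such ear $v_0,E_1,\ldots,E_h,v_h$. Then $h\ge2$. By minimality, the inner individuals lie outside $E$, and $E_j$ meets $E\cup\{v_0,\ldots,v_h\}$ exactly in $\{v_{j-1},v_j\}$. Name $v_0=1$ and $v_h=2$, and let $3$ be another element of $E$. Then $W=\{3,v_0,\ldots,v_h\}$ gives row 5.

Table 1: The five configurations. "$A\mid B$" is a game between $A$ and $B$, and "$A\succ B$" is one win of $A$ over $B$.

| Row | Sets | $\mathbf p(y)$, $0\le y\le1$ | Constraint games | First result | Second result | $R(y)$ |
|---|---|---|---|---|---|---|
| 1 | $1234,\ 12$ | $(1,y,1-y,1)$ | $1\mid234,\ \ 4\mid123$ | $1\succ2$ | $124\succ3$ | $\frac{2+y}{1+y}$ |
| 2 | $1234,\ 123$ | $(1-y,y,y,2-y)$ | $12\mid34,\ \ 13\mid24$ | $12\succ3$ | $234\succ1$ | $\frac{2+y}{1+y}$ |
| 3 | $123,\ 124$ | $(2,1+y,1-y,2y)$ | $1\mid23,\ \ 2\mid14$ | $12\succ4$ | $12\succ3$ | $\frac{2}{1+y}$ |
| 4 | $123,\ 12,\ 13$ | $(1,y,1-y)$ | $1\mid23$ | $1\succ2$ | $1\succ3$ | $\frac{2-y}{1+y}$ |
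| 5 | $123$, all $v_{j-1}v_j$ | $(2,y,1-y,1,\ldots,1)$ | $1\mid23$, and $v_{j-1}\mid v_j$ for $j<h$ | $v_{h-1}\succ2$ | $12\succ3$ | $\frac{2+y}{1+y}$ |

**Step 2: a segment with a spurious minimum.** Let $U$ be the union of the selected members of $H$, and extend $\mathbf p(y)$ by zero on $U\setminus W$. Play each game of the table on the corresponding selected member, placing individuals outside $W$ on either team. For each selected $E'\not\subset W$, add the constraint game $E'\cap W\mid E'\setminus W$.

In each constraint game, the winning probability at $\mathbf p(y)$ is a rational number independent of $y$. Give the game total count one and this observed frequency. Matching these frequencies imposes linear equations, whose nonnegative solutions are exactly the multiples of the vectors $\mathbf p(y)$, $0\le y\le1$.

Let $Z$ be the resulting segment in the simplex on $U$, with ends $\mathbf z$ at $y=0$ and $\mathbf z'$ at $y=1$. Let $Q$ be the negative log-likelihood of the constraint games minus its value on $Z$. Then $Q\ge0$, with equality exactly on $Z$. All winning teams used so far have positive skill on $Z$.

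Let $F$ and $G$ be the negative log-probabilities of the first and second results. Along $\mathbf p(y)$,

- $F'=1/(1+y)$, except that $F'=2/((1+y)(3+y))$ in row 3;
- $G'=-1/(2+y)$ in rows 1, 2, and 5, $G'=-1/(3+y)$ in row 3, and $G'=-1/(2-y)$ in row 4.

The ratio $R=-F'/G'$ is listed in the table. It is strictly decreasing with $R(0)=2$, so $F+2G$ is strictly decreasing in $y$. Fix a rational $b\in(0,2)$ so close to $2$ that $F+bG$ is still smaller at $\mathbf z'$ than at $\mathbf z$. Its derivative at $y=0$ is positive. Hence $\mathbf z$ is a strict local minimum on $Z$ that is not global.

**Step 3: extension to $H$.** Choose a small closed ball $K$ around $\mathbf z$ in the simplex on $U$, with relative boundary $\partial K$. We require that $Q,F,G$ be continuous on $K$, and that $\mathbf z$ be the only minimum of $F+bG$ on $K\cap Z$. By compactness, for a large integer $M$ the function $\Phi=MQ+F+bG$ satisfies

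$$\Phi(\mathbf z)<\min_{\partial K}\Phi,\qquad\Phi(\mathbf z')<\min_K\Phi.$$

For positive $\mathbf p\in\Delta$, let $\pi(\mathbf p)$ be its normalized restriction to $U$. By continuity there are positive $\mathbf a,\mathbf a'\in\Delta$, with $\pi(\mathbf a)\in K$, such that the same inequalities hold for $\pi(\mathbf a)$ and $\pi(\mathbf a')$ in place of $\mathbf z$ and $\mathbf z'$.

For every $E\in H$ and $s\in E$, add a game in which $I^+=\{s\}$ beats $E\setminus\{s\}$ with rational count $\eta>0$. The family of the data is now $H$, and connectivity gives Assumption 1. After dropping a constant, the objective is $l=\Phi\circ\pi+\eta J$, where $J\ge0$ does not depend on $\eta$. For small $\eta$,

$$l(\mathbf a)<\min_{\partial K}\Phi,\qquad l(\mathbf a')<\min_K\Phi.$$

By Lemma 3, $l$ attains its minimum over $\pi^{-1}(K)$ at a positive point $\bar{\mathbf p}$. The first inequality shows that $\pi(\bar{\mathbf p})\notin\partial K$, so $\bar{\mathbf p}$ is a local minimum on $\Delta$. The second shows that $l(\bar{\mathbf p})>l(\mathbf a')$. By Lemma 9, every run started close enough to $\bar{\mathbf p}$ converges to a point with value $l(\bar{\mathbf p})$.

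Multiplying all counts by a common denominator makes them integers and leaves the iterates unchanged.

## Appendix E. Proof of Theorem 6

Here $C$ denotes constants depending only on the teams, the $n_i$, and $\mathbf p^*$, and $c$ is chosen sufficiently small at the end. Since $0<\mu_i^*<1$, we may assume $0<\bar r_i<1$. Thus both teams of every game are winning teams.

Let $\mathbf p$ be any stationary point of $l_\lambda$. Put $\delta_i=|\mu_i-\mu_i^*|$ and $\delta=\max_i\delta_i$. The quantities in (2) satisfy

$$\chi_i\ge\delta_i^2-C\epsilon^2.\tag{9}$$

Indeed, if $\delta_i\ge2\epsilon$, the numerator of $\chi_i$ is at least $\delta_i^2/2$ and its denominator is at most $1/4$. Otherwise $\mu_i$ is bounded away from $0$ and $1$, and both $|\chi_i|$ and $\delta_i^2$ are at most $C\epsilon^2$.

We first show that in both cases

$$\min_sp_s\ge1/C,\qquad\delta\le C(\epsilon+\lambda).\tag{10}$$

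**Case 1.** Here $\mathbf p$ is positive and $\nabla l_\lambda(\mathbf p)=\mathbf 0$. Let $V$ be the subspace $\{\mathbf u:u(I_i^+)=\mu_i^*u(I_i)\ \forall i\}$. By (2),

$$\sum_in_i\frac{u(I_i)}{q_i}\chi_i=\lambda\sum_su_s\Big(k-\frac1{p_s}\Big)\qquad\forall\,\mathbf u\in V.\tag{11}$$

Take $\mathbf u=\mathbf p^*$ and put $S=\sum_sp_s^*/p_s$. Since $p^*(I_i)\le p^*(I_i)/q_i\le S$, (9) and (11) give

$$\delta^2/C+\lambda S\le\lambda k+C\epsilon^2S.$$

For small $c$ we have $C\epsilon^2\le\lambda/2$. Hence $S\le2k$ and $\delta^2\le C\lambda$. In particular, $p_s\ge p_s^*/(2k)$.

Next let $\mathbf u$ be the orthogonal projection of $\mathbf p$ on $V$. The point $\mathbf p$ violates the $i$th defining equation of $V$ by $q_i\delta_i\le\delta$, so $\|\mathbf u-\mathbf p\|\le C\delta$. For small $c$, all ratios $u(I_i)/q_i$ therefore lie in $[1/2,2]$. The right side of (11) equals

$$\lambda\sum_s(u_s-p_s)(k-1/p_s)\le C\lambda\delta.$$

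With (9), this gives $\delta^2\le C(\epsilon^2+\lambda\delta)$, and (10) follows.

**Case 2.** We claim that all stationary points approach $\mathbf p^*$ uniformly as $\epsilon\to0$. Take any sequence of data with $\epsilon\to0$ and corresponding stationary points converging to some $\bar{\mathbf p}$. Let $T=\{s:\bar p_s=0\}$. At each of these stationary points,

$$0=\sum_{s\notin T}p_s\partial_sl=\sum_ew_e\Big(\frac{p(B_e\setminus T)}{p(B_e)}-\frac{p(A_e\setminus T)}{p(A_e)}\Big).$$

The bracket tends to one if $A_e\subset T$ and $B_e\not\subset T$, and to zero otherwise. The weights have positive limits, so $T$ is closed. Assumption 2 then gives $\bar{\mathbf p}\in\mathcal D$. By continuity, $\bar{\mathbf p}$ is stationary for the frequencies $\mu_i^*$. Theorem 5 and the uniqueness of $\mathbf p^*$ give $\bar{\mathbf p}=\mathbf p^*$, which proves the claim.

For small $c$, the skills are thus bounded below and all $p^*(I_i)/q_i$ lie in $[1/2,2]$. Using $\mathbf u=\mathbf p^*$ in (2), together with (9), gives $\delta\le C\epsilon$.

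**Every stationary point is a strict local minimum.** Let $\sum_sv_s=0$ and $\mathbf v\ne\mathbf 0$, and let dots denote derivatives in direction $\mathbf v$. Then

$$\dot\mu_i=\frac{v(I_i^+)-\mu_iv(I_i)}{q_i},\qquad\ddot\mu_i=-2\dot\mu_i\frac{v(I_i)}{q_i}.$$

Write $l=\sum_in_i\phi_i(\mu_i)$ with $\phi_i(x)=-\bar r_i\log x-(1-\bar r_i)\log(1-x)$. We have $\phi_i''\ge1$, and $|\phi_i'(\mu_i)|\le C(\epsilon+\lambda)$ by (10). Also,

$$\phi_i''\dot\mu_i^2+\phi_i'\ddot\mu_i\ge\tfrac12\dot\mu_i^2-2\big(\phi_i'\,v(I_i)/q_i\big)^2.$$

The barrier contributes $\lambda\sum_sv_s^2/p_s^2\ge\lambda\|\mathbf v\|^2$. Therefore

$$\mathbf v^T\nabla^2l_\lambda(\mathbf p)\mathbf v\ge\tfrac12\sum_in_i\dot\mu_i^2+\big(\lambda-C(\epsilon+\lambda)^2\big)\|\mathbf v\|^2.\tag{12}$$

In Case 1, $(\epsilon+\lambda)^2\le4c\lambda$, so (12) is positive for small $c$.

In Case 2, the form $\sum_in_i\dot\mu_i^2$ is positive definite at $\mathbf p^*$ on directions with zero sum. Otherwise nearby points $\mathbf p^*+\tau\mathbf v$ would have the same winning probabilities as $\mathbf p^*$. The form is thus uniformly positive definite near $\mathbf p^*$, and (12) is again positive for small $c$.

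**Uniqueness.** Every stationary point is now known to be positive, isolated, and a strict local minimum. Consider the set of positive initial points from which Algorithm 1 converges to it. This set contains the point itself. It is open, by Lemma 9 and the continuous dependence of each iterate on $\mathbf p^0$.

By Lemma 3, these disjoint open sets cover the relative interior of $\Delta$, which is connected. So there is exactly one stationary point. A global minimum exists by Lemma 3, and it must be this point.

## Appendix F. Proof of Theorem 8

We reduce from the maximum cut problem in unweighted graphs, which is NP-hard (Garey et al., 1976). Let the graph have $n$ vertices and $g\ge1$ edges, and fix an integer $L\ge1/\epsilon$. Create an individual $0$, and two individuals $v,\bar v$ for each vertex. With $M$ and $\eta$ chosen below, use these games:

1. For each vertex $v$, let $I^+=\{0\}$ and $I^-=\{v,\bar v\}$, with counts $ML$ and $M$.
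2. For each edge $uv$, let $\{0\}$ beat $\{u,\bar v\}$ once and $\{\bar u,v\}$ once.
3. For each $s\ne0$, let $I^+=\{s\}$ and $I^-=\{0\}$, with counts $\eta$ and $\eta L$.

Games of the first and third kinds give Assumption 1. The skills $p_0=L$ and $p_s=1/2$ for $s\neq0$ reproduce every frequency within $1/L$.

Scale $\mathbf p$ so that $p_0=L$, and put $\sigma_v=p_v+p_{\bar v}$. Up to an explicit additive constant, the objective is

$$\Phi=Q(\mathbf p)+M\sum_v\psi(\sigma_v)+\eta\sum_{s\ne0}\psi(p_s),$$

where

$$Q(\mathbf p)=\sum_{uv}\Big[\log\Big(1+\frac{p_u+p_{\bar v}}L\Big)+\log\Big(1+\frac{p_{\bar u}+p_v}L\Big)\Big],\qquad\psi(x)=(L+1)\log\frac{L+x}{L+1}-\log x.$$

We have $\psi(1)=0$ and $\psi'(x)=L(x-1)/(x(L+x))$. Hence $\psi\ge0$, and $(1-x)^2/4\le\psi(x)\le1/x$ for $0<x\le1$. On nonnegative vectors, $Q$ is concave and nondecreasing. Changing every coordinate by at most $\tau$ changes $Q$ by at most $4g\tau$.

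On the cube where all $\sigma_v=1$, the concave function $Q$ is minimized at a vertex, which encodes a cut. A cut edge contributes $\log(1+2/L)$, and any other edge contributes $2\log(1+1/L)$. If the maximum cut has $\kappa$ edges, the minimum on the cube is

$$Q^*=2g\log(1+1/L)-\gamma\kappa,\qquad\gamma=\log\frac{(L+1)^2}{L(L+2)}\ge\gamma_0\equiv\frac1{(L+1)^2}.$$

Set $M=64g^2/\gamma_0$, $\tau_0=\gamma_0/(32g)$, and $\eta=\gamma_0\tau_0/(16n)$.

For a lower bound, take any positive $\mathbf p$ and let $\tau=\max(0,\max_v(1-\sigma_v))$. Dividing each pair $(p_v,p_{\bar v})$ by $\sigma_v$ gives a point of the cube and raises no coordinate by more than $\tau$. Thus

$$\Phi\ge Q^*-4g\tau+M\tau^2/4\ge Q^*-16g^2/M=Q^*-\gamma_0/4.$$

For an upper bound, take an optimal vertex of the cube and replace its entries $0$ and $1$ by $\tau_0$ and $1-\tau_0$. At this point,

$$\Phi\le Q^*+4g\tau_0+2n\eta/\tau_0=Q^*+\gamma_0/4.$$

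So $|\min\Phi-Q^*|\le\gamma/4$.

Finally, multiply all counts by the integer $1/\eta=512ng(L+1)^4$. They become polynomially bounded integers, and the frequencies do not change. An approximation of the new minimum within one gives $\min\Phi$ within $2\eta<\gamma/4$, after the additive constant is evaluated to precision $\eta$. This determines $Q^*$ with error less than $\gamma/2$, and hence determines the integer $\kappa$.
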